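\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\tr}{\mathsf{Tr}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\rr}{\mathrm{R}_X}
\newcommand{\sd}{\mathsf{sd}_\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Semi-supervised Active Regression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are expensive and some are already known, one would like to pay only for the information that is still missing. Given a partly labelled dataset $X \in \R^{n \times d}$ with arbitrary labels $Y$, Devvrit, Rajaraman and Awasthi showed that $O(\rr/\epsilon)$ further labels suffice to find, with constant probability, a vector $\widehat\beta$ with
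\[
\|X\widehat\beta - Y\|_2^2 \le (1+\epsilon) \min_{\beta \in \R^d} \|X\beta - Y\|_2^2,
\]
where $\rr \le d$ is the \emph{reduced rank}. Their proof uses randomized spectral sparsification. We give a short, self-contained proof whose only tools are the rank-one update formula for least squares and Markov's inequality. Each row is kept or deleted by a single coin toss, biased so that the coefficient in the update formula has mean zero. This one identity controls both the number of queries and the loss. In expectation, the algorithm makes at most $(2+1/\epsilon)\rr$ queries and achieves the factor $1+\epsilon$.
\end{abstract}

\section{Introduction}

In many regression tasks the features are cheap, while each label costs an experiment or the time of an expert. Active learning reduces this cost by letting the learner decide which labels to obtain. Often a part of the data has been labelled already, and the cost should then fall further.

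Devvrit, Rajaraman and Awasthi \cite{DRA} formalized this situation as \emph{semi-supervised active regression}. The rows of $X \in \R^{n\times d}$ are split into an unlabelled block $X_1 \in \R^{n_1\times d}$ and a labelled block $X_2\in\R^{n_2\times d}$. The learner pays for each label it requests in $X_1$, and must minimize $\|X\beta-Y\|_2^2$ up to a factor $1+\epsilon$. The cost is measured against the reduced rank
\[
\rr = \tr\big( (X^TX)^{-1} X_1^TX_1 \big).
\]
Their main theorem \cite[Theorem 2]{DRA} gives a polynomial time algorithm with the following guarantee for every $0<\epsilon<1$. With constant probability, it selects and weights $O(d/\epsilon)$ rows, only $O(\rr/\epsilon)$ of them lie in $X_1$, and weighted least squares on the selected rows is a $(1+O(\epsilon))$-approximation.

Our contribution is a short proof of this guarantee (Theorem~\ref{thm:main}). The estimator is still weighted least squares on rows chosen without looking at any label. We change how the rows are chosen, so the analysis of the particular sampler of \cite{DRA} is no longer needed.

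\medskip\noindent\textbf{Explicit bounds for ridge and kernel ridge regression.}
The proof gives small constants at no extra cost. For expected loss within $1+\epsilon$ of the optimum, the expected number of queries is at most $(2+1/\epsilon)\rr$. This becomes $(2+1/\epsilon)\sd$ for ridge regression and $(2+1/\epsilon)d_\lambda$ for kernel ridge regression, where $\sd$ and $d_\lambda$ are the statistical and effective dimensions.

\medskip\noindent\textbf{Techniques.}
Let $L$ be the true loss and $L_w$ the loss with row weights $w$. We start with all weights equal to $1$, randomize them one at a time, and follow the quadratic function $2L_w-L$. A change of one weight moves the inverse of its Hessian, and also its minimum value, by multiples of the same scalar. We give that scalar mean zero. The expected inverse then bounds the number of queries, and the expected minimum bounds the loss.

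\medskip
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:motivation} explains the role of $2L_w-L$. Section~\ref{sec:alg} gives the algorithm and proves the theorem. The textbook update formula is verified in Appendix A, so no outside result is used.

\subsection{Related Work}

For $X_2$ empty, Chen and Price \cite{CP} obtained the optimal order $O(d/\epsilon)$ from the randomized version, due to Lee and Sun \cite{LS}, of the barrier method of Batson, Spielman and Srivastava \cite{BSS}. The proof in \cite{DRA} extends this argument. It moves an upper and a lower barrier, introduces a new stopping rule, bounds the stopping time from both sides, and verifies that the sampler is ``well balanced''. It then invokes a theorem of \cite{CP} to bound the loss.

The simplest earlier proof we know for $X_2$ empty is that of Chkifa and Dolbeault \cite[Section 3]{CD}. They showed that the upper barrier can be dropped, and they already reach the leading term $d/\epsilon$ as $\epsilon\to0$. Their proof needs a trace inequality to move the lower barrier and a probabilistic argument that it moves far enough. It also needs a second-moment estimate for the residual, for which leverage scores are mixed into the sampling density. None of these steps occurs here. All that remains of the lower barrier is that one matrix stays positive definite, which is read off from the sampling rule.

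We borrow three ideas. Deciding the rows one at a time, with a spectral bound that always holds and a sample size bounded in expectation, comes from the two-barrier online sparsifier of Cohen, Musco and Pachocki \cite[Section 4]{CMP}. Deleting or reweighting so that the Sherman--Morrison coefficient has mean zero is due to Bravo-Hermsdorff and Gunderson \cite[Section 3.2]{BG}, who used it to preserve the expected pseudoinverse of a graph Laplacian. Our coin is an instance of their rule. Finally, Derezi\'nski and Warmuth \cite{DW} used rank-one updates to compute expected inverses and losses under volume sampling, a line of work that led to the bound $O(d\log d+d/\epsilon)$ \cite{DWH}. To our knowledge, the new step is to apply the mean-zero rule to $2L_w-L$ and to bound the regression error through the minimum of this function.

\section{Preliminaries}\label{sec:prelim}

Let $x_1,\dots,x_n\in\R^d$ be the rows of $X$, with those of $X_1$ first. The labels $Y=(y_1,\dots,y_n)$ are arbitrary and fixed in advance. For weights $w_1,\dots,w_n\ge0$, write
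\[
\ell_i(\beta)=(x_i^T\beta-y_i)^2,\qquad L=\sum_{i=1}^n \ell_i,\qquad L_w=\sum_{i=1}^n w_i\ell_i .
\]
Thus $L_w(\beta)=\|W_S(X\beta-Y)\|_2^2$, where $W_S=\mathsf{diag}(\sqrt{w_i})$ has support $S=\{i: w_i>0\}$. Let $\beta^*$ minimize $L$, and put $\opt=L(\beta^*)$.

We assume that $X^TX$ is invertible, as the definition of $\rr$ requires. (Otherwise, work in the row space of $X$ and use the pseudoinverse.) We also discard zero rows, which only add a nonnegative constant to $L$. The leverage scores $h_i=x_i^T(X^TX)^{-1}x_i$ satisfy, by cyclicity of the trace,
\begin{equation}\label{eq:lev}
\sum_{i\le n_1}h_i=\rr,\qquad \sum_{i\le n}h_i=d .
\end{equation}
As observed in \cite{DRA}, regularization with $\lambda>0$ corresponds to a block $X_2$ whose labels are zero.

\medskip\noindent\textbf{Active ridge regression:} Taking $X_2=\sqrt\lambda\, I$ adds the penalty $\lambda\|\beta\|_2^2$. Then $\rr$ equals $\sd=\tr\big((X_1^TX_1+\lambda I)^{-1}X_1^TX_1\big)$.

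\medskip\noindent\textbf{Active kernel ridge regression:} For a kernel matrix $K$, taking $X_1=K$ and $X_2=\sqrt\lambda\,K^{1/2}$ adds the penalty $\lambda\beta^TK\beta$. Then $\rr$ equals $d_\lambda=\tr\big((K+\lambda I)^{-1}K\big)$.

\medskip
The following is the standard update formula of recursive least squares. Note that $\delta$ may be negative.

\begin{lemma}[Rank-one update]\label{lem:update}
Let $F(\beta)=\mu+(\beta-b)^TA(\beta-b)$ with $A\succ0$. Let $x\in\R^d$ and $y,\delta\in\R$, put $\tau=x^TA^{-1}x$, and suppose $1+\delta\tau>0$. Then $A+\delta xx^T\succ0$, and with $c=\delta/(1+\delta\tau)$,
\begin{align}
(A+\delta xx^T)^{-1}&=A^{-1}-c\,A^{-1}xx^TA^{-1},\label{eq:inv}\\
\min_\beta\big\{F(\beta)+\delta(x^T\beta-y)^2\big\}&=\min F+c\,(x^Tb-y)^2.\label{eq:min}
\end{align}
\end{lemma}

\section{Motivating the potential $2L_w-L$}\label{sec:motivation}

The usual analysis of a subsampled regression has two parts: a lower bound on the sampled Gram matrix, and an upper bound on the sampled gradient at $\beta^*$. The function $2L_w-L$ treats them together.

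\begin{lemma}[Reflection]\label{lem:reflect}
Let $\widehat\beta$ minimize $L_w$, and let $F=2L_w-L$. Then
\[
4\big(L(\widehat\beta)-\opt\big)\le F(\beta^*)-\inf F .
\]
\end{lemma}
\begin{proof}
Let $\beta'=2\widehat\beta-\beta^*$. A quadratic is symmetric about its minimizer, so $L_w(\beta')=L_w(\beta^*)$. Using $L(\beta)=\opt+\|X(\beta-\beta^*)\|_2^2$ and $\beta'-\beta^*=2(\widehat\beta-\beta^*)$, we get
\[
F(\beta^*)-F(\beta')=L(\beta')-\opt=4\big(L(\widehat\beta)-\opt\big).\qedhere
\]
\end{proof}

When all weights are $1$, both $F(\beta^*)$ and $\inf F$ equal $\opt$. We want to set most weights to zero while keeping these two numbers close in expectation. The first is affine in the weights, so we ask that a randomized weight have mean $1+2\epsilon$. The second obeys \eqref{eq:min}, so we ask that $c$ have mean zero. For a weight that takes the value $0$ and one other value, these are two equations in two unknowns. Their solution is the coin in the next section.

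\section{Algorithm}\label{sec:alg}

\begin{algorithm}[htb]
\caption{\textsc{Delete or reweight}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $X\in\R^{n\times d}$; the labels of $X_2$; accuracy $\epsilon>0$.
\State $A_0\gets X^TX$.
\For{$i=1,\dots,n$}
\State $\tau_i\gets x_i^TA_{i-1}^{-1}x_i$.
\If{$\tau_i\ge 1/2$}
\State $w_i\gets1$.
\Else
\State $w_i\gets 1+\dfrac{\epsilon}{\tau_i}$ with probability $\dfrac{(1+2\epsilon)\tau_i}{\tau_i+\epsilon}$, and $w_i\gets0$ otherwise.
\EndIf
\State $A_i\gets A_{i-1}+2(w_i-1)\,x_ix_i^T$.
\EndFor
\State Query $y_i$ for every $i\le n_1$ with $w_i>0$.
\State \textbf{Return:} $W_S=\mathsf{diag}(\sqrt{w_i})$ and $\widehat\beta=\argmin_\beta\|W_S(X\beta-Y)\|_2^2$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses $O(nd^2)$ arithmetic operations when $A_i^{-1}$ is maintained by \eqref{eq:inv}. The second sentence of the following theorem is the guarantee of \cite[Theorem 2]{DRA}.

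\begin{theorem}\label{thm:main}
For every $\epsilon>0$, Algorithm~\ref{alg:main} is well defined and satisfies
\begin{equation}\label{eq:main}
\Pr(i\in S)\le\Big(2+\frac1\epsilon\Big)h_i\quad\text{for all } i,\qquad\qquad \E\big[L(\widehat\beta)\big]\le(1+\epsilon)\,\opt .
\end{equation}
In particular, if $0<\epsilon<1$, then with probability at least $3/4$ it queries at most $36\,\rr/\epsilon$ labels, its support has size $|S|\le36\,d/\epsilon$, and
\[
\|X\widehat\beta-Y\|_2^2\le(1+12\epsilon)\min_{\beta\in\R^d}\|X\beta-Y\|_2^2 .
\]
\end{theorem}

\subsection{Algorithm~\ref{alg:main} preserves the inverse and the minimum in expectation}

For the analysis only, define
\[
F_0=L,\qquad F_i=F_{i-1}+2(w_i-1)\,\ell_i .
\]
The quadratic part of $F_i$ is $\beta^TA_i\beta$, and $F_n=2L_w-L$. The algorithm has finitely many outcomes, so all expectations below are finite sums.

\begin{lemma}\label{lem:mart}
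For $0\le i\le n$, we have $A_i\succ0$ in every outcome, and
\[
\E\big[A_i^{-1}\big]=(X^TX)^{-1},\qquad \E[\min F_i]=\opt .
\]
\end{lemma}
\begin{proof}
We use induction, the case $i=0$ being clear. Condition on $w_1,\dots,w_{i-1}$. This fixes $F_{i-1}$, $A_{i-1}\succ0$ and $\tau=\tau_i>0$. If $\tau\ge1/2$, then $F_i=F_{i-1}$ and $A_i=A_{i-1}$. Otherwise, put $\delta=2(w_i-1)$ and $c=\delta/(1+\delta\tau)$. The two outcomes are:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{lcccc}
\toprule
&\text{probability}&\delta&1+\delta\tau&\text{probability}\times c\\
\midrule
\text{reweight}&(1+2\epsilon)\tau/(\tau+\epsilon)&2\epsilon/\tau&1+2\epsilon&+2\epsilon/(\tau+\epsilon)\\
\text{delete}&(1-2\tau)\epsilon/(\tau+\epsilon)&-2&1-2\tau&-2\epsilon/(\tau+\epsilon)\\
\bottomrule
\end{array}
\]
The probabilities are positive and sum to $1$. In both outcomes $1+\delta\tau>0$, so Lemma~\ref{lem:update} applies to $F_{i-1}$ and $(x_i,y_i)$, and gives $A_i\succ0$. The last column shows that $c$ has mean zero. Under our conditioning, $c$ is the only random quantity on the right of \eqref{eq:inv} and \eqref{eq:min}. Hence $A_i^{-1}$ and $\min F_i$ have conditional means $A_{i-1}^{-1}$ and $\min F_{i-1}$.
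\end{proof}

\subsection{Bounding the number of queries and the loss}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mart}, every inverse in the algorithm exists. Also $\sum_i w_ix_ix_i^T=\frac12(A_n+X^TX)\succ0$, so $\widehat\beta$ is unique.

Given the earlier weights, row $i$ is kept with probability at most $(2+1/\epsilon)\tau_i$. Indeed, this number exceeds $1$ if $\tau_i\ge1/2$, and otherwise the bound follows from $\tau_i+\epsilon\ge\epsilon$. Lemma~\ref{lem:mart} gives $\E[\tau_i]=h_i$, which proves the first bound in \eqref{eq:main}.

Given the earlier weights, $w_i$ has mean $1$ or $1+2\epsilon$. Therefore
\[
\E[F_n(\beta^*)]=2\sum_{i=1}^n\E[w_i]\,\ell_i(\beta^*)-\opt\le(1+4\epsilon)\,\opt .
\]
Lemmas~\ref{lem:reflect} and~\ref{lem:mart} now give the second bound in \eqref{eq:main}:
\[
4\,\E\big[L(\widehat\beta)-\opt\big]\le\E[F_n(\beta^*)]-\E[\min F_n]\le4\epsilon\,\opt .
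\]

Finally, let $\epsilon<1$. The number of queries, the size of $S$ and the excess loss $L(\widehat\beta)-\opt$ are nonnegative. By \eqref{eq:lev} and \eqref{eq:main}, their means are at most $3\rr/\epsilon$, $3d/\epsilon$ and $\epsilon\,\opt$. By Markov's inequality, each exceeds $12$ times its bound with probability at most $1/12$. A union bound finishes the proof.
\end{proof}

\begin{remark}[Fixed budgets]
The loop reads no labels, so it can be repeated until $S$ has at most $4(2+1/\epsilon)d$ rows, with at most $4(2+1/\epsilon)\rr$ of them in $X_1$. By Markov's inequality, each attempt succeeds with probability at least $1/2$. Conditioning on success therefore at most doubles the expected excess loss. Both size bounds then hold surely, and $\E[L(\widehat\beta)]\le(1+2\epsilon)\opt$.
\end{remark}

\begin{remark}[Keeping the regularizer]
One may instead give every row of $X_2$ weight $1$, exactly as in the case $\tau_i\ge1/2$. The bound on $|S|$ is lost, but the proofs of the query and loss bounds are unchanged. For ridge regression, the algorithm then solves a ridge problem with the original penalty $\lambda\|\beta\|_2^2$ on at most $(2+1/\epsilon)\sd$ weighted examples in expectation.
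\end{remark}

\section{Conclusion}

The $O(\rr/\epsilon)$ query bound for semi-supervised active regression follows from one mean-zero identity for rank-one updates and one reflection. The reduced rank appears because each row is kept with probability at most $2+1/\epsilon$ times its own leverage score. Both steps use that the loss is exactly quadratic, and we do not know whether they have useful analogues for other losses.

\section*{Appendix - A}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Let $B=A+\delta xx^T$ and $u=A^{-1/2}x$. Every eigenvalue of $A^{-1/2}BA^{-1/2}=I+\delta uu^T$ is $1$ or $1+\delta\tau$, so $B\succ0$. Multiplying out gives
\[
B\big(A^{-1}-c\,A^{-1}xx^TA^{-1}\big)=I+\big(\delta-c(1+\delta\tau)\big)xx^TA^{-1}=I,
\]
which proves \eqref{eq:inv}. In particular, $x^TB^{-1}x=\tau-c\tau^2=\tau/(1+\delta\tau)$.

Put $z=\beta-b$ and $r=x^Tb-y$. The function minimized in \eqref{eq:min} is $\mu+\delta r^2+2\delta r\,x^Tz+z^TBz$. Its minimum is attained at $z=-\delta rB^{-1}x$ and equals
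\[
\mu+\delta r^2-\frac{\delta^2\tau}{1+\delta\tau}\,r^2=\mu+c\,r^2 .\qedhere
\]
\end{proof}

\end{document}
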